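# A Short Proof of the Phase Transition in Regression Discontinuity Designs with Spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auerbach, Cai and Rafi (2024) show that, under linear-in-means spillovers along the running variable, the local linear regression discontinuity estimator has three possible limits. It recovers the direct effect if the spillover radius dominates the bandwidth, the total effect if the bandwidth dominates the radius, and a third quantity if the two are proportional. This paper gives a short, self-contained proof of their theorem. Writing the equilibrium outcome as a discounted sum along a random walk turns the last two regimes into a single dominated convergence argument. The first regime takes one inequality. The coefficients need to be continuous only at the cutoff, and the intermediate estimand comes out as an explicit series.

## 1 Introduction

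A regression discontinuity design (RDD) compares units just above a cutoff with units just below it. If units do not interact, continuity of potential outcomes makes this a causal comparison (Hahn et al. 2001). But units with similar running variables are often neighbors, and a unit may respond to its neighbors' treatments and to their outcomes. These are the exogenous and endogenous effects of Manski (1993). The second kind is harder to analyze, because it carries the jump at the cutoff to the whole population.

Auerbach, Cai and Rafi (2024, ACR hereinafter) determine what RDD estimates in this setting. Their main result, Theorem 1, says that the answer is governed by the ratio of the spillover radius $r_n$ to the bandwidth $h_n$. Their proof, the only earlier one I know of, rests on nine auxiliary lemmas. These track Lipschitz constants, symmetry and truncation errors through powers of the spillover operator. They culminate in a four-case uniform approximation to the mean outcome of neighbors, after which the bias of the regression is computed regime by regime.

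This paper proves the theorem without those approximations, using two observations. Firstly, the regression only integrates the outcome function against bounded weights, so pointwise limits of that function are enough. Secondly, the $k$-th round of spillovers is an expectation over $k$ steps of a random walk. When the radius shrinks, those steps stay near the cutoff, where the coefficients are nearly constant. The side of the cutoff on which the walk lands depends on $r_n$ and $h_n$ only through their ratio. The pointwise limit can therefore be read off directly. One calculation covers the small radius regime, the intermediate regime and the total treatment effect.

The tools are classical. The Neumann series, which ACR also use, is the usual reduced form of the linear-in-means model, and the way I regroup its terms follows Bramoullé et al. (2009). Its interpretation as a sum over walks goes back to Katz (1953) and is standard in network games (Ballester et al. 2006; see Parise and Ozdaglar 2023 for a continuum of agents). Evaluating it with a random walk is the method of von Neumann and Ulam (Forsythe and Leibler 1950). Amini and Wu (2026) likewise take limits at fixed depth and control the tail by contraction, in their case for sparse networks. The treatment of the regression is the equivalent kernel calculation of Fan and Gijbels (1996). The contribution here is to show that these tools suffice for ACR's theorem.

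Interference in RDD has also been studied by Aronow et al. (2017) under local randomization and by Dal Torrione et al. (2024) on a given network. In those frameworks the usual estimator recovers an average direct effect, and no phase transition arises.

Section 2 sets out the model, Section 3 states the theorem and compares it with the original, and Section 4 concludes. All proofs are in the Appendix. ACR's separate results on local spillover regression are not considered.

Throughout, $r_n\gg h_n$ means $r_n/h_n\to\infty$ and $r_n\ll h_n$ means $r_n/h_n\to0$. Functions are measurable, $\|\cdot\|$ is the supremum norm, and $0^0=1$. The constant functions one and zero on $\mathbb R$ are $\boldsymbol\iota$ and $\mathbf 0$, and $D(z)=\mathbf 1\{z\ge0\}$.

## 2 Econometric Framework

This section restates ACR's model, keeping only the conditions that the proof uses.

### 2.1 Potential Outcomes

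Agents are distributed uniformly on $\mathcal Z=[-1,1]$. Agent $z$ has neighborhood $R_n(z)$, and $A_ng(z)$ denotes the average of a function $g$ over $R_n(z)$. Under an assignment $d:\mathcal Z\to\{0,1\}$, the realized outcome is $Y_d=dY_d^++(1-d)Y_d^-$. Its dependence on $n$ is left implicit.

**Assumption 1** (Potential Outcomes). *For $z\in\mathcal Z$,*
$$Y_d^\pm(z)=m^\pm(z)+\delta(z)\,A_nY_d(z)+\gamma(z)\,A_nd(z).$$
*The functions $m^+,m^-,\delta,\gamma$ are bounded and are continuous at $0$, and $\|\delta\|\le\bar\delta<1$.*

ACR further require $m^\pm$ to be Lipschitz and $\delta,\gamma$ to be continuously differentiable on $\mathcal Z$, and they restrict the oscillation of $\delta$. Write $\delta_0=\delta(0)$ and $\gamma_0=\gamma(0)$.

### 2.2 Parameters of Interest

**Definition 1** (Treatment Effects). The direct and total effects at the cutoff are
$$\tau_{\rm DIR}=m^+(0)-m^-(0),\qquad \tau_{\rm TOT}=Y_{\boldsymbol\iota}(0)-Y_{\mathbf 0}(0).$$

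The total effect varies with $n$ through the neighborhoods. Two related constants will appear:
$$\theta=\delta_0\tau_{\rm DIR}+\gamma_0,\qquad 
\bar\tau=\tau_{\rm DIR}+\frac{\theta}{1-\delta_0}=\frac{\tau_{\rm DIR}+\gamma_0}{1-\delta_0}.$$

### 2.3 Neighborhood Structure

**Assumption 2** (Neighborhood). *$R_n(z)=[z-r_n,z+r_n]\cap\mathcal Z$, where $r_n>0$.*

Define
$$G_ng=\delta\,A_ng,\qquad b_d=m^-+(m^+-m^-)d+\gamma A_nd,$$
so that the model reads $Y_d=b_d+G_nY_d$. Since $\|G_ng\|\le\bar\delta\|g\|$, its unique bounded solution is
$$Y_d=\sum_{k\ge0}G_n^kb_d,\qquad \|G_n^kb_d\|\le B\bar\delta^{\,k},\tag{1}$$
where $B=\|m^+\|+\|m^-\|+\|\gamma\|$. In particular, $Y_d$ is bounded uniformly in $n$. There is no other integrable solution, because $A_n$ maps integrable functions to bounded ones.

### 2.4 Sampling

**Assumption 3** (Sampling). *For each $n$, the pairs $(Y_i,Z_i)$, $i\le n$, are i.i.d., $Z_i$ is uniform on $\mathcal Z$, and*
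$$Y_i=Y_D(Z_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid Z_i]=0,\qquad \mathbb E[\varepsilon_i^2\mid Z_i]\le\bar\sigma^2<\infty .$$

## 3 Local Linear Regression under Spillovers

### 3.1 The Estimator and Its Population Analog

**Definition 2** (Local Linear Regression Estimator). Take a bounded kernel $K\ge0$ that vanishes outside $[-1,1]$ and satisfies $\int K(x)\,dx=1$ and $\int xK(x)\,dx=0$. Take bandwidths with $h_n\to0$ and $nh_n\to\infty$. Regress $Y_i$ on $(1,Z_i)$ with weights $K(Z_i/h_n)$, separately for $Z_i\ge0$ and $Z_i<0$. Then $\hat\tau_{\rm RDD}$ is the first intercept minus the second.

The same operation can be applied to a bounded function $y$ on $[-1,1]$. Let $p(x)=(1,x)'$, $e_1=(1,0)'$, $I^+=[0,1]$, $I^-=[-1,0)$ and $Q^\pm=\int_{I^\pm}Kpp'\,dx$. The *fitted jump* of $y$ is
$$J(y)=e_1'(Q^+)^{-1}\int_{I^+}Kpy\,dx\;-\;e_1'(Q^-)^{-1}\int_{I^-}Kpy\,dx .$$

The two moment conditions force $K$ to have positive mass on each side of $0$, so $Q^+$ and $Q^-$ are positive definite. The functional $J$ is integration against a bounded weight. It is therefore linear and commutes with bounded almost everywhere limits. Since least squares fits a constant exactly,
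$$J(\boldsymbol\iota)=0,\qquad J(D)=1.\tag{2}$$

### 3.2 Estimands of RDD

Let $S_0=0$ and $S_k=U_1+\dots+U_k$, where the $U_j$ are independent and uniform on $[-1,1]$. Let $F_k$ be the distribution function of $S_k$. For $0<c<\infty$, write $J_c(g)$ for the fitted jump of $x\mapsto g(x/c)$, and set
$$\tau_*(c)=\tau_{\rm DIR}+\theta\sum_{k\ge1}\delta_0^{\,k-1}J_c(F_k).\tag{3}$$

**Theorem 1** (Auerbach, Cai and Rafi). *Under Assumptions 1–3:*

*(a) When $r_n\gg h_n$, $\hat\tau_{\rm RDD}\overset p\to\tau_{\rm DIR}$.*

*(b) When $r_n\ll h_n$, $\hat\tau_{\rm RDD}\overset p\to\bar\tau$ and $\tau_{\rm TOT}\to\bar\tau$. Hence $\hat\tau_{\rm RDD}-\tau_{\rm TOT}\overset p\to0$.*

*(c) When $r_n/h_n\to c\in(0,\infty)$, $\hat\tau_{\rm RDD}\overset p\to\tau_*(c)$.*

In part (a), the radius need not shrink or even converge.

Formula (3) has a simple reading. The $k$-th round of spillovers contributes $\theta\delta_0^{k-1}$ to the total effect. Near the cutoff, this contribution takes the shape of the smoothed step $F_k(x/c)$, where $x$ is measured in bandwidths. The regression records it with multiplier $J_c(F_k)$. That multiplier tends to one as $c\to0$ and to zero as $c\to\infty$, so the three regimes fit into a single approximation.

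**Corollary 1.** *Under Assumptions 1–3, $\hat\tau_{\rm RDD}-\tau_*(r_n/h_n)\overset p\to0$ for every sequence of radii.*

**Example 1.** Let $\delta_0=0$ and $K=\frac12$ on $[-1,1]$. Then $J(y)=\int_0^1(4-6x)\{y(x)-y(-x)\}\,dx$, so
$$\tau_*(c)=\tau_{\rm DIR}+\gamma_0\int_0^1(4-6x)\min\{x/c,1\}\,dx=\tau_{\rm DIR}+\gamma_0\max\{1-c,0\}^2 .$$
The absence of bias for $c\ge1$ was noted in Section 3.3.1 of the first version of ACR.

#### Relation to Existing Work

ACR express $\tau_*$ through the function $\lambda(a)=\lim_n\big((I-G_n)^{-1}D\big)(ar_n)$, $a\neq0$. Lemma 2 below, applied with $m^+=1$, $m^-=\gamma=0$ and $h_n=r_n$, identifies it as $\lambda=\sum_{k\ge0}\delta_0^kF_k$, where $F_0=D$. Let $Ag(a)$ be the average of $g$ over $[a-1,a+1]$. Since $AF_k=F_{k+1}$, formula (3) is equivalent to
$$\tau_*-\tau_{\rm DIR}=\delta_0\tau_{\rm DIR}\,J_c(A\lambda)+\gamma_0\,J_c\big(A(\lambda-D)\big)+\gamma_0\,J_c(AD).\tag{4}$$
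These three terms correspond to the $\Lambda$, $\tilde\Lambda$ and $\Gamma$ lines of the display that closes their Appendix A.1.

That display contains slips, and (4) should be read as its corrected form. For instance, the printed third line subtracts each $\Gamma$ from itself, which would give $\tau_*=\tau_{\rm DIR}$ for every $c$ in Example 1. The factor $1/\delta(0)$ in their Lemma 2 and the overlap factor in their Lemma 9 are also not carried into the display. Finally, their appendix sets $r_n=ch_n/2$, whereas $c$ here is the limit of $r_n/h_n$, as in the statement of their theorem.

## 4 Conclusion

The phase transition found by ACR follows from the pointwise limit of the outcome function on the scale of the bandwidth. If the radius is much larger than the bandwidth, spillovers are constant on that scale and cancel. Otherwise the limit is a geometrically weighted sum of random walk distribution functions. In both cases, RDD estimates the fitted jump of the limit.

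## A Appendix

The proof of Theorem 1 uses (1), (2) and two lemmas, which are stated in Appendix B and proved in Appendix C. No result of ACR is used.

### A.1 Proof of Theorem 1

#### Case 1: $r_n\gg h_n$

Let $g$ be bounded and $z\in\mathcal Z$. The function $g-A_ng(z)$ is bounded by $2\|g\|$ and integrates to zero over $R_n(z)$. The symmetric difference of $R_n(z)$ and $R_n(0)$ has length at most $2|z|$. So the integral of this function over $R_n(0)$ is at most $4\|g\||z|$ in absolute value. Dividing by the length of $R_n(0)$ gives
$$|A_ng(0)-A_ng(z)|\le\frac{2\|g\|\,|z|}{\min\{r_n,1\}}.\tag{5}$$

Write $Y_D=m^-+(m^+-m^-)D+s_n$, where $s_n=\delta A_nY_D+\gamma A_nD$ is uniformly bounded by (1). Fix $x\in[-1,1]$ and apply (5) at $z=h_nx$ to $g=Y_D$ and $g=D$. Since $h_n/\min\{r_n,1\}\to0$ and $\delta,\gamma$ are continuous at $0$, it follows that $s_n(h_nx)-s_n(0)\to0$. By continuity of $m^\pm$ at $0$,
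$$Y_D(h_nx)-\{m^-(0)+s_n(0)\}\to\tau_{\rm DIR}D(x).$$
Lemma 1 and (2) give part (a).

#### Case 2: $r_n/h_n\to c\in[0,\infty)$

If $c=0$, the limit in Lemma 2 equals $m^-(0)/(1-\delta_0)+\bar\tau\,d(x)$. With $d=D$, Lemma 1 and (2) give $\hat\tau_{\rm RDD}\overset p\to\bar\tau$. With $x=0$ and $d=\boldsymbol\iota,\mathbf 0$, subtraction gives $\tau_{\rm TOT}\to\bar\tau$. This is part (b).

If $c>0$, then $\mathbb E[D(x+cS_k)]=F_k(x/c)$ because $S_k$ is symmetric. The limit in Lemma 2 for $d=D$ is therefore
$$\frac{m^-(0)}{1-\delta_0}+\tau_{\rm DIR}D(x)+\theta\sum_{k\ge1}\delta_0^{\,k-1}F_k(x/c).$$
The series converges uniformly, so $J$ applies term by term and yields $\tau_*(c)$ by (2). Lemma 1 gives part (c). ∎

### A.2 Proof of Corollary 1

For $k\ge1$ and $x\ne0$, $F_k(x/c)$ is continuous in $c$. It tends to $D(x)$ as $c\to0$ and to $1/2$ as $c\to\infty$. By dominated convergence and (2), $\tau_*$ extends continuously to $[0,\infty]$, with $\tau_*(0)=\bar\tau$ and $\tau_*(\infty)=\tau_{\rm DIR}$. Every subsequence has a further subsequence along which $r_n/h_n$ converges in $[0,\infty]$. Along that subsequence, Theorem 1 gives $\hat\tau_{\rm RDD}-\tau_*(r_n/h_n)\overset p\to0$. Hence the full sequence converges. ∎

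## B Auxiliary Lemmas

The first lemma reduces the theorem to a deterministic pointwise limit. The second computes that limit.

**Lemma 1.** *Under Assumptions 1–3, suppose that $Y_D(h_nx)-a_n\to y(x)$ for each $0<|x|\le1$, where $(a_n)$ is a bounded sequence of constants. Then $\hat\tau_{\rm RDD}\overset p\to J(y)$.*

**Lemma 2.** *Under Assumptions 1 and 2, let $h_n\to0$ and $r_n/h_n\to c\in[0,\infty)$. Suppose either that $d=D$ and $x\ne0$, or that $d\in\{\mathbf 0,\boldsymbol\iota\}$ and $x\in\mathbb R$. Then*
$$Y_d(h_nx)\to\frac{m^-(0)}{1-\delta_0}+\tau_{\rm DIR}\,d(x)+\theta\sum_{k\ge1}\delta_0^{\,k-1}\,\mathbb E[d(x+cS_k)].$$

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 1

Replacing $Z_i$ by $X_i=Z_i/h_n$ as the regressor and $Y_i$ by $Y_i-a_n$ as the response leaves the difference of intercepts unchanged. Hence
$$\hat\tau_{\rm RDD}=e_1'(\hat Q^+)^{-1}\hat q^+-e_1'(\hat Q^-)^{-1}\hat q^-$$
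whenever the inverses exist, where
$$\hat Q^\pm=\frac2{nh_n}\sum_{X_i\in I^\pm}K(X_i)p(X_i)p(X_i)',\qquad
\hat q^\pm=\frac2{nh_n}\sum_{X_i\in I^\pm}K(X_i)p(X_i)(Y_i-a_n).$$

Once $h_n\le1$, the density of $X_i$ equals $h_n/2$ on $[-1,1]$. So $\mathbb E\hat Q^\pm=Q^\pm$, and by (1) and dominated convergence,
$$\mathbb E\hat q^\pm=\int_{I^\pm}K(x)p(x)\{Y_D(h_nx)-a_n\}\,dx\to\int_{I^\pm}Kpy\,dx .$$

Each entry of $\hat Q^\pm$ and $\hat q^\pm$ is $2/(nh_n)$ times a sum of $n$ i.i.d. terms. The $i$-th term has a uniformly bounded second moment given $Z_i$. It vanishes unless $X_i\in I^\pm$, which has probability $h_n/2$. Each entry thus has variance $O(1/(nh_n))$, which tends to zero. Since $Q^\pm$ are invertible, Chebyshev's inequality and the continuous mapping theorem give the claim. ∎

### C.2 Proof of Lemma 2

Fix $k\ge0$ and consider the random walk $W_j=h_nx+r_nS_j$ for $0\le j\le k+1$. All its possible positions satisfy
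$$|W_j|\le h_n|x|+(k+1)r_n\to0.$$
Once this bound is below one, the neighborhoods of $W_0,\dots,W_k$ are not truncated by the ends of $\mathcal Z$. Then, for bounded $g$ and $j\le k$,
$$A_ng(W_j)=\mathbb E[g(W_{j+1})\mid W_0,\dots,W_j].$$
Iterating expectations gives
$$G_n^kb_d(h_nx)=\mathbb E\bigg[\Big(\prod_{j=0}^{k-1}\delta(W_j)\Big)\Big\{m^-(W_k)+(m^+-m^-)(W_k)\,d(W_k)+\gamma(W_k)\,d(W_{k+1})\Big\}\bigg].\tag{6}$$

Now let $n\to\infty$. Every $W_j$ tends to $0$, so the values of $m^\pm$, $\delta$ and $\gamma$ in (6) tend to their values at $0$. Since $d$ is unchanged by positive rescaling of its argument,
$$d(W_j)=d\big(x+(r_n/h_n)S_j\big)\to d(x+cS_j)\quad\text{almost surely}.$$
This convergence is trivial for constant $d$. For $d=D$ it holds because $x+cS_j\neq0$ almost surely: that variable equals $x\ne0$ if $c=0$ or $j=0$, and has a density otherwise.

Write $\pi_j=\mathbb E[d(x+cS_j)]$. Dominated convergence in (6) gives
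$$G_n^kb_d(h_nx)\to\delta_0^k\{m^-(0)+\tau_{\rm DIR}\pi_k+\gamma_0\pi_{k+1}\}.$$
The bound $B\bar\delta^{\,k}$ in (1) is summable and does not depend on $n$, so these limits may be summed over $k$. In the sum, $\pi_0=d(x)$ has coefficient $\tau_{\rm DIR}$. For $k\ge1$, $\pi_k$ has coefficient $\delta_0^k\tau_{\rm DIR}+\delta_0^{k-1}\gamma_0=\theta\delta_0^{k-1}$. The remaining terms add up to $m^-(0)/(1-\delta_0)$. ∎
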